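# Adaptive reconstruction of monotone functions under hidden, point-dependent solving times

Claude

*Autonomous unpublished manuscript*

**Abstract:** An increasing function $F^\dagger\colon[0,1)^d\to[0,1]$ is observed through a randomised solver that never overestimates it and improves with effort. The time $\tau$ that the solver needs to come within $\varepsilon$ of the truth varies arbitrarily from point to point and is never observed. For $d\ge2$, every $p\in[1,\infty)$ and every prescribed bound on the distribution of $\tau$, we determine the minimax solver cost of reconstruction in $L^p$, up to factors in cost and error that depend only on $d$ and $p$. For $p=1$ it is $\varepsilon^{-d}$ times a truncated *mean* of $\tau$. An algorithm that is given only $\varepsilon$ attains this cost, and knowing every solving time in advance would not reduce it. For $d=1$ the same algorithm loses one logarithm, and we show that this loss is in general unavoidable. Non-adaptive and fixed-quality methods need polynomially more effort when $\tau$ has a power tail.

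**Keywords:** adaptive approximation • monotone functions • anytime solvers • information-based complexity • uncertainty quantification

**2020 Mathematics Subject Classification:** 65Y20 • 41A46 • 68W20

## 1 Introduction

The object of this paper is an increasing function whose every value is the solution of an optimisation problem. A typical example is the least upper bound on a failure probability,
$$F^\dagger(x)=\sup_{(g,\mu)\in\mathcal A}\mathbb P_{\Xi\sim\mu}[g(\Xi)\le x].\tag{1.1}$$
A solver that is run for time $q$ returns a lower estimate $G(x,q)$ of $F^\dagger(x)$ and gives no indication of its accuracy. Bonnet et al. (2020) pointed out that monotonicity allows such estimates to check one another, and proposed an algorithm that alternates between adding points and repeating poor evaluations. Their convergence analysis assumes that the solver converges uniformly in $x$ and that the lowest quality in the data set tends to infinity. It does not bound the total effort.

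We ask how much effort monotonicity can save. Solving times are often heavy-tailed (Gomes et al., 2000), and Section 5 gives an elementary instance of (1.1) where this happens. A run that is stuck looks the same as one that has converged. It may therefore seem necessary to give every point the effort that the hardest points need.

It is not necessary. Our algorithm samples one random point in each dyadic cube, with an effort determined by the *rise* of the current reconstruction across and just beyond that cube. For the $L^1$ error the effort is simply proportional to the rise, subject to a minimum. We prove the following for $[0,1]$-valued functions of $d$ variables, assuming only that the solver underestimates, improves with effort and is independent between runs. All orders are up to constant factors in both cost and error.

* The error is bounded by that of an oracle which balances solver error against resolution separately at each point and for each run (Theorem 3.3).
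* For $d\ge2$, the minimax cost of an $L^1$ error $\varepsilon$ is $\varepsilon^{-d}$ times the mean solving time, truncated at its $(1-\varepsilon)$-quantile. This holds for every distribution, and the algorithm need not know it. In $L^p$ the mean is replaced by an explicit higher moment, which becomes a quantile once $p\ge d/(d-1)$ (Theorem 4.3).
* For $d=1$ the same bound holds with an extra logarithm, which cannot be removed in general. We also determine the minimax cost for two families of distributions that together include all power laws (Theorem 4.7).

For exact evaluations, adaptive sampling of monotone functions goes back to Novak (1992), and Gaillard et al. (2023) give function-dependent bounds for $d=1$. In $d$ variables, order $\varepsilon^{-d}$ exact evaluations are necessary and sufficient in $L^1$ (Kunsch, 2019, following Papageorgiou, 1993). The exponent $d/(d-1)$ appears in the entropy estimates of Gao and Wellner (2007), who also refine cubes according to their oscillation. Point-dependent costs are treated by Charikar et al. (2002), with known prices and exact answers. In multi-fidelity optimisation, de Montbrun and Gerchinovitz (2024) let the user prescribe the accuracy, while Fiegel et al. (2020) allow an unknown accuracy bound that is common to all points. Spreading a budget over run lengths goes back to Luby et al. (1993), where success is observable. In the present setting accuracy is unobservable and has no useful uniform bound.

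Section 2 fixes the model. Section 3 describes and analyses the algorithm, and Section 4 proves its optimality. Sections 5 and 6 discuss examples and the application to uncertainty quantification, and Section 7 lists limitations.

## 2 Notation and problem description

Fix $d\ge1$ and $p\in[1,\infty)$. The cube $\Omega=[0,1)^d$ carries the coordinatewise order and Lebesgue measure $|\cdot|$, and $X$ denotes a uniform point of $\Omega$. "Increasing" and "decreasing" are meant in the weak sense, and $0^0=1$. Positive constants $c,C$ depend only on $d$ and $p$ unless stated otherwise.

The ground truth is an increasing Borel function $F^\dagger\colon\Omega\to[0,1]$. A *call* at $x\in\Omega$ with *quality* $q\ge1$ costs $q$ and returns $G(x,q)$. Here $G$ is a measurable function of $x$, $q$ and a random seed, which is drawn independently for each call.

**Assumption 2.1.** For every $x$ and every seed, $q\mapsto G(x,q)$ is increasing and right-continuous, and $0\le G(x,q)\le F^\dagger(x)$.

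An algorithm makes finitely many calls, adaptively and possibly at random, and returns a function $\hat F$, which we may take to be $[0,1]$-valued. Its *cost* is the sum of the qualities used. Its *error* is $(\mathbb E\|F^\dagger-\hat F\|_p^p)^{1/p}$. Given observations $(x_i,y_i)$, our algorithms use the reconstruction
$$F(x)=\max\big(\{0\}\cup\{y_i: x_i\le x\}\big),$$
which is increasing and never exceeds $F^\dagger$.

**Definition 2.2.** The *solving time* at tolerance $\eta\ge0$ is the random variable
$$\tau_\eta=\inf\{q\ge1: G(X,q)\ge F^\dagger(X)-\eta\}.$$
A *profile* is a decreasing function $T\colon(0,1]\to[1,\infty)$. The class $\mathcal C_\eta(T)$ consists of the pairs $(F^\dagger,G)$ that satisfy Assumption 2.1 and
$$\mathbb P[\tau_\eta>T(u)]\le u\qquad\text{for all }u\in(0,1].\tag{2.1}$$

Thus $T$ bounds the quantiles of the solving time and says nothing about where the hard points lie. Note that $\mathcal C_0(T)\subseteq\mathcal C_\eta(T)$.

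**Definition 2.3.** The *optimal cost is of order* $W(T,\varepsilon)$ if both of the following hold for every $\varepsilon\in(0,1]$.

* Some algorithm has error at most $C\varepsilon$, and cost surely at most $CW$, throughout $\mathcal C_\varepsilon(T)$.
* Every algorithm with expected cost at most $cW$ throughout $\mathcal C_0(T)$ has error at least $c\varepsilon$ on some member of that class.

The answer will be expressed through the exponents
$$\gamma=\max\{0,\,d-p(d-1)\},\qquad \sigma=\gamma+p(d-1)=\max\{d,\,p(d-1)\},\qquad \rho=p/\gamma\in[p,\infty]$$
and the truncated moment
$$\Lambda=\Lambda(T,\varepsilon)=\big\|T(\max\{\,\cdot\,,\varepsilon^p\})\big\|_{L^\rho(0,1)}.$$
For $p=1$ we have $\gamma=\rho=1$ and $\sigma=d$. For $\gamma=0$ we have $\Lambda=T(\varepsilon^p)$. We also set $L_1(\varepsilon)=\log(2/\varepsilon)$, and $L_d(\varepsilon)=1$ for $d\ge2$.

Write $\mathbf 1=(1,\dots,1)$. A *diagonal* is a line $s\mapsto\xi+s\mathbf 1$, and lengths on it are measured in $s$. An integral over $\Omega$ can be computed by integrating along diagonals and then over $\xi$ in the lower faces of $\Omega$, whose total area is $d$.

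We extend a reconstruction $F$ to an increasing function on $\mathbb R^d$ by setting it equal to $0$ where some coordinate is negative, and to $1$ on $[0,\infty)^d\setminus\Omega$. The *rise* of $F$ at a dyadic cube $I=v+[0,\ell)^d\subseteq\Omega$, of side $\ell_I=\ell$, is
$$r_I=F(v+11\ell\mathbf 1)-F(v)\in[0,1].$$
As in Papageorgiou (1993) and Kunsch (2019), the cubes of side $\ell$ form at most $d\ell^{1-d}$ diagonal chains. Telescoping along each chain gives
$$\sum_{I:\ \ell_I=\ell}r_I\le 11\,d\,\ell^{1-d}.\tag{2.2}$$

## 3 Reconstruction algorithms

Suppose that the reconstruction reaches some level too late along a diagonal. Then it must rise to that level at the end of the stretch on which it is wrong. The rise therefore bounds what can be gained at that level just before it, and we let it set the effort spent there.

### 3.1 Algorithm

An *effort rule* is a function $t(\ell,r)\in\{0\}\cup[1,\infty)$ that is increasing in $r\in[0,1]$ and vanishes for all small $\ell$. A *sweep* with rule $t$ has three steps.

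1. Compute the rises of the current reconstruction.
2. In each dyadic cube $I$ with $t(\ell_I,r_I)>0$, make one call of quality $t(\ell_I,r_I)$ at a uniform random point of $I$. We call these cubes *active*.
3. Add the observations to the data set and update the reconstruction.

> **Algorithm 1.** *Input:* $\varepsilon\in(0,1]$ and an increasing function $\varphi\colon[0,\infty)\to[1,\infty)$.
>
> Set $F^{(0)}=0$ on $\Omega$ and $\varepsilon_n=(7/8)^{n/p}$. For $n=1,2,\dots$, while $\varepsilon_n\ge\varepsilon$, obtain $F^{(n)}$ from $F^{(n-1)}$ by a sweep with the rule
> $$t_n(\ell,r)=\begin{cases}\varphi(r/\varepsilon_n)&\text{if }r^{p-1}\ell\ge\varepsilon_n^p,\\0&\text{otherwise.}\end{cases}$$
> *Output:* the last reconstruction.

The *standard choice* is $\varphi(s)=\mathcal E\max\{1,s\}^\gamma$ with $\mathcal E\ge1$. Like the exchange rate of Bonnet et al. (2020), the parameter $\mathcal E$ trades the quality of evaluations against their number. It can be removed by doubling.

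> **Algorithm 2.** *Input:* $\varepsilon\in(0,1]$.
>
> Run Algorithm 1 afresh with the standard choice for $\mathcal E=1,2,4,\dots$ When interrupted, return the pointwise maximum of the completed outputs.

### 3.2 Proof of convergence

The first proposition shows that a sweep removes a fixed fraction of the error, apart from a term that depends only on the distribution of the solver's errors.

**Proposition 3.1.** *Let $F$ be a reconstruction, let $\Phi=\|F^\dagger-F\|_p^p$, and let $\delta>0$. Let $t$ be an effort rule and let $t_*\colon(0,\infty)\to[1,\infty)$ be increasing. Suppose that, for $0<r\le1$,*
$$t(\ell,r)\ge t_*(r)\quad\text{whenever}\quad r^{p-1}\ell\ge\delta\ \text{ and }\ r^p\ell^d\le\Phi.\tag{3.1}$$
*Put $R=\min\{1,\ \inf_{r>0}[\,r+F^\dagger(X)-G(X,t_*(r))\,]\}$. Then the result $F'$ of a sweep with rule $t$ satisfies*
$$\mathbb E\|F^\dagger-F'\|_p^p\le\tfrac34\Phi+C\,(\mathbb E R^p+\delta).$$

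**Proof.** Let $\nu$ be the Dirac mass at $0$ if $p=1$, and the measure $p(p-1)h^{p-2}\,dh$ on $(0,\infty)$ otherwise. For $s>0$,
$$\int(s-h)_+\,\nu(dh)=s^p,\qquad \nu([0,s))=ps^{p-1}.$$
For $y>0$ and $h\ge0$ let
$$A_{y,h}=\{x\in\Omega: F(x)<y,\ F^\dagger(x)\ge y+h\},$$
and define $A'_{y,h}\subseteq A_{y,h}$ in the same way from $F'$. Then $\Phi=\iint|A_{y,h}|\,dy\,\nu(dh)$, and likewise for $F'$.

*Step 1: a Whitney-type covering.* Fix $y$ and $h$, and write $w=y+h$ and $A=A_{y,h}$. For $x$ with $F^\dagger(x)\ge w$ let
$$a_w(x)=\sup\{s\ge0: x-s\mathbf 1\in\Omega,\ F^\dagger(x-s\mathbf 1)\ge w\}.$$
The set $A$ contains every point that lies between two of its points. It therefore meets each diagonal in an interval. A point $z\in A$ is at distance $a_w(z)$ from the lower end of this interval, and at distance
$$b(z)=\sup\{s\ge0:F(z+s\mathbf 1)<y\}$$
from the upper end. Hence $Z=\{z\in A: a_w(z)>b(z)\}$ has measure $|A|/2$.

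For $z\in Z$ choose the dyadic $\ell$ with $4\ell\le a_w(z)<8\ell$. Let $I(z)$ be the dyadic cube of side $\ell$ that contains $z-2\ell\mathbf 1$. Every $x\in I=I(z)$ satisfies $z-3\ell\mathbf 1\le x\le z-\ell\mathbf 1$. It follows that $I\subseteq A$ and that, for $x\in I$,
$$\ell\le a_w(x)<8\ell,\qquad r_I\ge y-F(x),\qquad (F^\dagger(x)-y)^p\ell^d\le\Phi.\tag{3.2}$$
The first claim holds because $a_w(z)-3\ell\le a_w(x)\le a_w(z)$. For the second, the lower corner $v$ of $I$ satisfies $v+11\ell\mathbf 1\ge z+8\ell\mathbf 1$, and $8\ell>b(z)$, so $F(v+11\ell\mathbf 1)\ge y$. For the third, the box $[x,z]$ has volume at least $\ell^d$, and on it $F^\dagger\ge F^\dagger(x)$ and $F<y$.

Let $\mathcal W=\{I(z):z\in Z\}$. By the first claim in (3.2), each point lies in at most three cubes of $\mathcal W$. Say that $I\in\mathcal W$ *fails* if it is inactive or its call returns less than $y$. If $I(z)$ does not fail, then $F'(z)\ge y$. Since $z\in I(z)+2\ell\mathbf 1$, we obtain
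$$\mathbb E|A'_{y,h}|\le\tfrac12|A|+\sum_{I\in\mathcal W}|I|\,\mathbb P[I\text{ fails}].\tag{3.3}$$

*Step 2: the probability of failure.* Put $e=F^\dagger-F$, $\theta=1/(24p)$ and $m(x)=\theta e(x)$. Define two exceptional sets,
$$M_{y,h}=\{x\in A: y<F(x)+m(x)\ \text{ or }\ w>F^\dagger(x)-m(x)\},$$
$$N_{y,h}=\{x\in A\setminus M_{y,h}: m(x)^{p-1}a_w(x)<8\delta\}.$$
Suppose that $x\in I\in\mathcal W$ lies in neither set, and write $m=m(x)$. By (3.2) we have $m\le r_I$, $m^{p-1}\ell_I\ge\delta$ and $m^p\ell_I^d\le\Phi$. By (3.1), $I$ is active with quality at least $t_*(m)$. Also $y\le F^\dagger(x)-m$. Given that the call in $I$ is made at $x$, it therefore fails with probability at most
$$f(x)=\mathbb P\big[G(x,t_*(m(x)))<F^\dagger(x)-m(x)\big].$$
Set $f=0$ where $e=0$. Since the sample points are uniform and $\mathcal W$ has overlap at most three, (3.3) gives
$$\mathbb E|A'_{y,h}|\le\tfrac12|A_{y,h}|+3|M_{y,h}|+3|N_{y,h}|+3\int_{A_{y,h}}f(x)\,dx.\tag{3.4}$$

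*Step 3: integration over $y$ and $h$.* A point $x$ can lie in $M_{y,h}$ only if $h<e(x)$, and then only for a set of $y$ of length at most $2m(x)$. Thus
$$\iint|M_{y,h}|\,dy\,\nu(dh)\le2p\theta\,\Phi=\Phi/12.$$

On the event that defines $f(X)$ we have $R\ge m(X)$. Indeed, the terms of the infimum with $r\ge m(X)$ are at least $m(X)$, and so are the others, because $G(X,t_*(r))$ is increasing in $r$. Hence
$$\iint\int_{A_{y,h}}f\,dx\,dy\,\nu(dh)=\int_\Omega e^pf\,dx\le\theta^{-p}\,\mathbb ER^p.$$

Finally, $N_{y,h}$ is contained in
$$N_w=\{x: e(x)>0,\ \ F(x)+m(x)\le w\le F^\dagger(x)-m(x),\ \ m(x)^{p-1}a_w(x)<8\delta\}.$$
Changing variables from $y$ to $w$ and using $h<e(x)$ gives
$$\iint|N_{y,h}|\,dy\,\nu(dh)\le\int_0^1\int_{N_w}p\,e(x)^{p-1}\,dx\,dw.$$
If $x\le x'$ both lie in $N_w$, then
$$m(x')\le w-F(x')\le w-F(x)\le e(x),\qquad m(x)\le F^\dagger(x)-w\le F^\dagger(x')-w\le e(x').$$
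Fix a diagonal that meets $N_w$, and let $e^*$ be the supremum of $e$ on the intersection. The last display shows that $m\ge\theta^2e^*$ there. So the intersection has length at most $8\delta(\theta^2e^*)^{1-p}$, and the integral of $pe^{p-1}$ over it is at most $8p\theta^{2-2p}\delta$. Integrating over the diagonals and over $w$ yields the bound $8pd\,\theta^{2-2p}\delta$.

Inserting these three bounds into the integral of (3.4) proves the claim. ∎

The next proposition controls the cost. Its proof is a Vitali argument along lines, of the kind used for weak-type estimates by Brezis et al. (2021).

**Proposition 3.2.** *For every reconstruction $F$ and every $\Delta>0$,*
$$\sum_{I:\ \Delta\le r_I^{p-1}\ell_I<2\Delta}r_I\,\ell_I^{d-1}\le C.$$

**Proof.** For $p=1$ the sum involves one side length, and (2.2) applies. Let $p>1$, and put
$$m(\ell)=(\Delta/\ell)^{1/(p-1)},\qquad E_\ell=\{x\in\Omega:F(x+11\ell\mathbf 1)-F(x-\ell\mathbf 1)\ge m(\ell)\}.$$
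A cube of side $\ell$ in the sum has $m(\ell)\le r_I\le Cm(\ell)$ and is contained in $E_\ell$. So the sum is at most $C\sum_\ell m(\ell)\ell^{-1}|E_\ell|$, where $\ell$ runs over the dyadic numbers in $[\Delta,1]$.

Fix a diagonal. To each parameter $s$ of a point of $E_\ell$ attach the window $[s-\ell,s+11\ell]$. Going through $\ell$ in increasing order, select a maximal family of windows that are disjoint from each other and from those already selected. Let $\ell_1,\ell_2,\dots$ be the scales of the selected windows. Since $F$ is increasing with values in $[0,1]$, we have $\sum_im(\ell_i)\le1$.

Every window of scale $\ell$ meets a selected window with $\ell_i\le\ell$. So $E_\ell$ has length at most $24\ell\cdot\#\{i:\ell_i\le\ell\}$ on this diagonal. The contribution of the diagonal to $\sum_\ell m(\ell)\ell^{-1}|E_\ell|$ is therefore at most
$$24\sum_i\sum_{\ell\ge\ell_i}m(\ell)\le C\sum_im(\ell_i)\le C.$$
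Integration over the diagonals completes the proof. ∎

**Theorem 3.3 (Oracle inequality).** *Under Assumption 2.1, the output $\hat F$ of Algorithm 1 satisfies*
$$\mathbb E\|F^\dagger-\hat F\|_p^p\le C\,\mathbb ER_\varepsilon^p,\qquad R_\varepsilon=\min\Big\{1,\ \inf_{s\ge1}\big[\varepsilon s+F^\dagger(X)-G(X,\varphi(s))\big]\Big\}.$$
*With the standard choice of $\varphi$, the cost is surely at most $C\mathcal E\varepsilon^{-\sigma}L_d(\varepsilon)$.*

**Proof.** We have $R_\varepsilon\ge\varepsilon$, and $R_{\varepsilon'}\le(\varepsilon'/\varepsilon)R_\varepsilon$ for $\varepsilon'\ge\varepsilon$. Let $\Phi_n=\mathbb E\|F^\dagger-F^{(n)}\|_p^p$. Apply Proposition 3.1 conditionally on $F^{(n-1)}$, with $\delta=\varepsilon_n^p$ and $t_*(r)=\varphi(r/\varepsilon_n)$. This gives
$$\Phi_n\le\tfrac34\Phi_{n-1}+C_1\mathbb ER_{\varepsilon_n}^p.$$
Moreover $\Phi_0\le1=\mathbb ER_{\varepsilon_0}^p$ and $\mathbb ER_{\varepsilon_{n-1}}^p\le\frac87\mathbb ER_{\varepsilon_n}^p$. Since $\frac34\cdot\frac87=\frac67$, induction gives $\Phi_n\le\max\{1,7C_1\}\,\mathbb ER_{\varepsilon_n}^p$. The last index has $\varepsilon\le\varepsilon_n\le\frac87\varepsilon$, which proves the error bound.

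Now consider the cost of sweep $n$. An active cube with $r_I<\varepsilon_n$ has $\ell_I\ge\varepsilon_n$. There are at most $2\varepsilon_n^{-d}$ such cubes, and each costs $\mathcal E$. Any other active cube costs $\mathcal E\varepsilon_n^{-\gamma}r_I^\gamma$, and
$$r_I^\gamma\le r_I^{\,d-p(d-1)}=r_I\ell_I^{d-1}\,(r_I^{p-1}\ell_I)^{1-d}.$$
Apply Proposition 3.2 with each $\Delta=2^k\varepsilon_n^p\le1$, $k\ge0$. These cubes cost at most
$$C\mathcal E\varepsilon_n^{-\gamma}\sum_\Delta\Delta^{1-d}\le C\mathcal E\varepsilon_n^{-\sigma}L_d(\varepsilon).$$
The sum over $n$ is geometric. ∎

**Remark 3.4.** For $p=1$ and the standard choice, put $\lambda=\varepsilon/\mathcal E$. The theorem then gives
$$\mathbb E\|F^\dagger-\hat F\|_1\le C\varepsilon+C\,\mathbb E\inf_{q\ge1}\big[F^\dagger(X)-G(X,q)+\lambda q\big].$$
The infimum is inside the expectation. It is the loss of an oracle that knows the true value, foresees the whole run, and stops it optimally at a price of $\lambda$ per unit time.

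In particular, suppose only that $G(X,q)\to F^\dagger(X)$ almost surely, and let the sweeps continue indefinitely with $\mathcal E$ fixed. Then $\Phi_n\to0$ by dominated convergence. Since $F^{(n)}$ increases with $n$, it converges to $F^\dagger$ in $L^1$ almost surely.

## 4 Optimal cost

Throughout this section $\varepsilon\in(0,1]$ and $\delta=\varepsilon^p$.

### 4.1 Lower bounds

We average over independent perturbations on incomparable cells. Such perturbations are standard; see Gao and Wellner (2007), and Kunsch (2019), who credits the averaging to Bakhvalov. Here the cells are sized so that no cell offers more than a fixed gain per unit of effort.

**Proposition 4.1.** *Let $T$ be any profile. An algorithm with expected cost at most $c\Lambda\varepsilon^{-\sigma}$ throughout $\mathcal C_0(T)$ has error at least $c\varepsilon$ on some member of this class. This remains true if the solver is deterministic and the algorithm is told the solving time at every point.*

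**Proof.** Put $u_k=2^k\delta$ and $T_k=T(u_k)$ for those $k\ge0$ with $u_k\le1$. If $\gamma>0$, let $S=\sum_ku_kT_k^\rho$ and $\beta_k=u_kT_k^\rho/S$. Since $T$ is decreasing, $S\ge\Lambda^\rho/2$. If $\gamma=0$, keep only $k=0$ and let $\beta_0=1$. Define
$$h_k=(\delta\beta_k/u_k)^{1/p}\le2^{-k/p},\qquad n_k=\lceil\beta_k/h_k\rceil,\qquad \ell_k=\frac{u_k}{4n_k}\le\delta h_k^{1-p}.$$
Then $\sum_kn_k\ell_k\le\frac12$ and $\sum_kn_kh_k\le M$, where $M=1+\sum_{k\ge0}2^{-k/p}$. Noting that $h_0=1$ when $\gamma=0$, we have in both cases
$$\sum_kn_k\ell_kh_k^p=\frac\delta4,\qquad \ell_k^dh_k^p\le\delta^dh_k^\gamma\le\frac{2\delta^d\varepsilon^\gamma T_k}{\Lambda}=\frac{2\delta\varepsilon^\sigma T_k}{\Lambda}.\tag{4.1}$$

Write $|x|_1=\sum_ix_i$. Starting from $|x|_1=\frac14$, stack consecutive slabs $\{b\le|x|_1<b+\ell_k\}$, with $n_k$ slabs of each type $k$. A slab of type $k$ has *height* $h_k/(2M)$. Let $F_0(x)$ be $\frac12$ plus the heights of all slabs whose upper boundary is at most $|x|_1$.

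In a slab of thickness $\ell$, consider the simplices
$$\{x\ge v:|x|_1<b+\ell\},\qquad\text{where }|v|_1=b\text{ and }v_1,\dots,v_{d-1}\in\ell\mathbb Z\cap[0,\tfrac1{4d}].$$
They are disjoint subsets of $\Omega$, each of volume $\ell^d/d!$. Their number lies between $(4d\ell)^{1-d}$ and $\ell^{1-d}$. Obtain $F^\dagger$ from $F_0$ by adding the height of the slab on each simplex independently with probability $\frac12$. Each simplex is upward closed within its slab, so $F^\dagger$ is increasing. Its values lie in $[\frac12,1]$.

Let $G(x,q)=0$ if $x$ lies in a simplex of type $k$ and $q<T_k$, and let $G(x,q)=F^\dagger(x)$ otherwise. The solving times do not depend on the coins. If $T_k>T(u)$ then $u_k<u$, so
$$\mathbb P[\tau_0>T(u)]\le\sum_{u_k<u}u_k/4\le u.$$
Every realisation therefore lies in $\mathcal C_0(T)$.

Call a simplex of type $k$ *resolved* if it receives a call of quality at least $T_k$. Given all observations, the coin of an unresolved simplex is fair. Such a simplex contributes at least $\omega_k=(\ell_k^d/d!)(h_k/4M)^p$ to the conditional expectation of $\|F^\dagger-\hat F\|_p^p$. By (4.1), the weights $\omega_k$ of all simplices add up to at least $c_1\delta$. Those of the resolved simplices add up to at most $2\delta\varepsilon^\sigma/\Lambda$ times the cost. If the expected cost is at most $W$, then on average over the coins
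$$\mathbb E\|F^\dagger-\hat F\|_p^p\ge\delta\,(c_1-2\varepsilon^\sigma W/\Lambda).$$
The claim follows. ∎

**Proposition 4.2.** *Suppose that an algorithm either uses a single quality fixed in advance, or chooses its calls independently of the answers. If its error is less than $c\varepsilon$ throughout $\mathcal C_0(T)$, then its expected cost on some member of this class is at least $c\,T(\varepsilon^p)\,\varepsilon^{-\sigma}$.*

**Proof.** Suppose that the quality is always $q$. Consider the ground truths $1$ and $\mathbb 1\{x_1\ge\delta\}$, with a solver that returns $\mathbb 1\{x_1\ge\delta\}$ below quality $T(\delta)$ and is exact otherwise. Both pairs lie in $\mathcal C_0(T)$, and the two functions are at distance $\varepsilon$. Hence $q\ge T(\delta)$. Proposition 4.1 with the constant profile $1$ shows that $c\varepsilon^{-\sigma}$ calls are needed in expectation even for an exact solver.

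For a non-adaptive algorithm, stack $\lfloor2/\delta\rfloor\ge1/\delta$ slabs of thickness $\delta/4$ and choose one uniformly. Apply the preceding construction to that slab alone, with height $\frac12$ and solving time $T(\delta)$. With expected cost $W$, at most $\delta W/T(\delta)$ simplices are resolved on average. So the average of $\mathbb E\|F^\dagger-\hat F\|_p^p$ is at least $c\delta-\delta^{d+1}W/T(\delta)$. This forces $W\ge cT(\delta)\varepsilon^{-pd}$, and $pd\ge\sigma$. ∎

### 4.2 Arbitrary profiles

**Theorem 4.3 (Optimal cost).** *Let $T$ be any profile and let $(F^\dagger,G)\in\mathcal C_\varepsilon(T)$. Once Algorithm 2 has spent*
$$C\,\Lambda(T,\varepsilon)\,\varepsilon^{-\sigma}L_d(\varepsilon),$$
*its error is at most $C\varepsilon$. Consequently, for $d\ge2$ the optimal cost is of order $\Lambda(T,\varepsilon)\,\varepsilon^{-\sigma}$. It is attained without knowledge of $T$, and the order is the same for algorithms that are told the solving time at every point.*

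**Proof.** Consider the run with $\Lambda\le\mathcal E<2\Lambda$. By Theorem 3.3, it and all earlier runs are complete within the stated cost. Taking the maximum with other outputs cannot increase the error. It remains to show that $\mathbb ER_\varepsilon^p\le C\delta$ for this run.

Write $\tau=\tau_\varepsilon$. The event $\tau>T(\delta)$ contributes at most $\delta$. If $\gamma=0$, then $\mathcal E\ge T(\delta)$, so $R_\varepsilon\le2\varepsilon$ off this event.

If $\gamma>0$, take $s=\max\{1,(\tau/\mathcal E)^{1/\gamma}\}$. Then $\varphi(s)\ge\tau$, and so $R_\varepsilon\le2\varepsilon s$. By (2.1), $\min\{\tau,T(\delta)\}$ is stochastically dominated by $T(\max\{U,\delta\})$ with $U$ uniform on $(0,1)$. Hence
$$\mathbb ER_\varepsilon^p\le\delta+2^p\delta\big(1+(\Lambda/\mathcal E)^\rho\big)\le C\delta.$$
Proposition 4.1 supplies the lower bound. ∎

The upper bound uses (2.1) only for $u\ge\varepsilon^p$. The solver may therefore fail to converge altogether with probability $\varepsilon^p$. Taking $T$ to be the quantile function of $\tau_\varepsilon$ shows that, for $p=1$, a cost of $C\,\mathbb E[\tau_\varepsilon]\,\varepsilon^{-d}L_d(\varepsilon)$ always suffices.

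### 4.3 Functions of one variable

Let $d=1$, so that $\gamma=\sigma=1$ and $\rho=p$. Theorem 4.3 and Proposition 4.1 now differ by a logarithm. The reason is that in one variable a single function can hide errors at many scales, and each scale can be equally expensive to search.

From here on put $K=\lfloor\log_2(1/\delta)\rfloor$ and, for $0\le k\le K$,
$$T_k=T(2^{-k}),\qquad a_k=(2^{-k/p}T_k)^{p/(p+1)},\qquad \Gamma=\Gamma(T,\varepsilon)=\Big(\sum_{k=0}^Ka_k\Big)^{(p+1)/p}.$$
The quantity $\Gamma$ is a truncated Lorentz $L^{p,\,p/(p+1)}$ quasi-norm of $T$. We divide the error among scales as in multilevel Monte Carlo (Giles, 2008), setting
$$\beta_k=\frac{a_k}{\sum_ja_j},\qquad s_k=(2^k\beta_k)^{1/p}\le2^{k/p},\qquad\text{so that}\qquad T_k=\beta_k\Gamma s_k.\tag{4.2}$$
We call $T$ *light* if $u^{1/p}T(u)$ is increasing. In that case $\beta_k$ decreases with $k$. We call $T$ *$\alpha$-heavy* if $0<\alpha<p$ and $u^{1/\alpha}T(u)$ is decreasing.

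**Proposition 4.4.** *If $T$ is light, then Algorithm 1 with a suitable $\varphi$ has error at most $C\varepsilon$ and cost at most $C\Gamma/\varepsilon$ throughout $\mathcal C_\varepsilon(T)$.*

**Proof.** Let $\varphi(s)=\max(\{T_0\}\cup\{T_j:s_j\le s\})$. If $\tau_\varepsilon\le T_k$, then $R_\varepsilon\le\varepsilon(2+s_k)$. The least such index equals $k$ with probability at most $2^{1-k}$, and no such index exists with probability at most $2\delta$. Hence
$$\mathbb ER_\varepsilon^p\le2\delta+C\delta\sum_k2^{-k}(1+2^k\beta_k)\le C\delta,$$
and Theorem 3.3 bounds the error.

Since $T_j$ increases and $\beta_j$ decreases with $j$, (4.2) gives
$$\varphi(s)\le\beta_k\Gamma\max\{s,s_k\}\qquad\text{for all }s\ge0\text{ and }0\le k\le K.$$
Consider the active intervals of length $\ell$ in sweep $n$. There are two cases.

* If $2^k\varepsilon_n\le\ell<2^{k+1}\varepsilon_n$ with $k\ge0$, then $k\le K$. By (2.2) these intervals cost at most $\beta_k\Gamma(s_k/\ell+11/\varepsilon_n)\le12\beta_k\Gamma/\varepsilon_n$.
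* If $2^{-k-1}\varepsilon_n\le\ell<2^{-k}\varepsilon_n$ with $k\ge0$, then activity requires $(r_I/\varepsilon_n)^{p-1}>2^k$. So $p>1$, $k\le K$ and $r_I/\varepsilon_n\ge s_k$. These intervals cost at most $11\beta_k\Gamma/\varepsilon_n$.

Sweep $n$ therefore costs at most $23\Gamma/\varepsilon_n$, and the sum over $n$ is geometric. ∎

**Proposition 4.5.** *If $T$ is light, an algorithm with expected cost at most $c\Gamma/\varepsilon$ throughout $\mathcal C_0(T)$ has error at least $c\varepsilon$ on some member of this class.*

**Proof.** For $\varepsilon$ bounded away from $0$ we have $\Gamma\le CT(\delta)\le C\Lambda$, and Proposition 4.1 applies. So let $\varepsilon$ be small in terms of $p$.

The indices with $2^{-k}\ge\varepsilon^{1/4}$ form an initial segment containing a fixed fraction of $\{0,\dots,K\}$. As $\beta_k$ decreases, they carry a fixed fraction of $\sum_k\beta_k=1$. Group them by the value of $\lfloor\log_2T_k\rfloor$, and let $\mathcal K$ contain the first index of each group. If $k'>k$ lie in one group, then $a_{k'}\le2\cdot2^{-(k'-k)/(p+1)}a_k$. Therefore
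$$\sum_{k\in\mathcal K}\beta_k\ge c,\qquad\sum_{k\in\mathcal K,\ T_k\le q}T_k\le4q\quad\text{for all }q\ge1.\tag{4.3}$$

For $k\in\mathcal K$ we have $\varepsilon s_k\le\varepsilon^{3/4}$. Divide $[0,1)$ into half-open *$k$-cells* of a common length $h_k\in[\varepsilon s_k/2,\varepsilon s_k]$. Let $b_k(x)$ be the right end of the $k$-cell containing $x$. Mark all cells independently, each $k$-cell with probability $\pi_k=2^{-k}/8$, so that $\sum_k\pi_k\le\frac14$.

Let $F^\dagger(x)$ be the maximum of $x$ and of those $b_k(x)$ whose cell is marked. Let $G(x,q)$ be the same maximum, restricted to indices with $T_k\le q$. Then $F^\dagger$ is increasing and Assumption 2.1 holds.

If at most a fraction $2\pi_k$ of the $k$-cells is marked for every $k$, then
$$\mathbb P[\tau_0>T(u)]\le\sum_{2^{-k}<u}2\pi_k\le u,$$
and the pair lies in $\mathcal C_0(T)$. The expected number of marked $k$-cells is $\pi_k/h_k\ge\varepsilon^{-1/2}/8$. By the Chernoff bound, the pair lies outside $\mathcal C_0(T)$ with probability
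$$\zeta\le(K+1)\exp(-\varepsilon^{-1/2}/24)=o(\delta).$$

Let a call $(x,q)$ *reveal* whether the $k$-cell of $x$ is marked, for every $k$ with $T_k\le q$. This determines the answer to the call. Given everything revealed, the other marks keep their independent prior laws.

Suppose that no revealed cell containing $x$ is marked. Conditionally, no cell containing $x$ is marked with probability at least $\frac34$, and then $F^\dagger(x)=x$. Each unrevealed $k$-cell containing $x$ is the only marked one with probability at least $\frac34\pi_k$, and then $F^\dagger(x)=b_k(x)$. Since $|x-y|^p+|b-y|^p\ge2^{1-p}|b-x|^p$ for all $y$, the conditional expectation of $|F^\dagger(x)-\hat F(x)|^p$ is at least
$$2^{-p}\sum_{k\text{ unrevealed at }x}\pi_k\,(b_k(x)-x)^p.$$
The supposition holds with probability at least $\frac34$. Let $N_k$ be the number of revealed $k$-cells. Averaging over the marks and integrating over $x$ gives
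$$\mathbb E\|F^\dagger-\hat F\|_p^p\ge\frac{2^{-p}}{p+1}\Big(\frac34\sum_{k\in\mathcal K}\pi_kh_k^p-\mathbb EV\Big),\qquad V=\sum_{k\in\mathcal K}\pi_kh_k^{p+1}N_k\le1.$$

By (4.2), $\pi_kh_k^p\ge c\delta\beta_k$ and $\pi_kh_k^{p+1}\le\delta\varepsilon T_k/\Gamma$. By (4.3), the first sum is at least $c\delta$, and $V$ is at most $4\delta\varepsilon/\Gamma$ times the cost. If the expected cost is at most $W$ throughout $\mathcal C_0(T)$, then $\mathbb EV\le4\delta\varepsilon W/\Gamma+\zeta$. Pairs outside the class contribute at most $\zeta$ to the left side. The claim follows. ∎

**Proposition 4.6.** *If $T$ is $\alpha$-heavy, some algorithm has error at most $C\varepsilon$ and cost at most $CT(\varepsilon^p)$ throughout $\mathcal C_\varepsilon(T)$, with $C$ depending also on $\alpha$.*

**Proof.** Let $\kappa$ be the midpoint of $(1,p/\alpha)$, and put $\mathcal E=\varepsilon^\kappa T(\delta)$ and $\varphi(s)=\mathcal E\max\{1,s\}^\kappa$. Heaviness gives $T(\delta)\ge\delta^{-1/\alpha}$, so $\mathcal E\ge1$. It also gives $T(u)\le T(\delta)(\delta/u)^{1/\alpha}$ for $u\ge\delta$, so
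$$\int_0^1T(\max\{u,\delta\})^{p/\kappa}\,du\le C\delta\,T(\delta)^{p/\kappa}=C\mathcal E^{p/\kappa}.$$
The computation in Theorem 4.3, with $\kappa$ in place of $\gamma$, shows that $\mathbb ER_\varepsilon^p\le C\delta$.

Run Algorithm 1, but give an active interval the quality $\varphi(\tilde r_I/\varepsilon_n)$, where
$$\tilde r=\min\{r,\ (r\,\varepsilon_n\,\ell^{-1/p})^{1/2}\}.$$
The cost estimate in Theorem 3.3 with unit exchange rate shows that sweep $n$ has at most $C\varepsilon_n^{-1}\log(2/\varepsilon_n)\le C\varepsilon_n^{-\kappa}$ active intervals. They all have $\ell\ge\varepsilon_n^p$ and
$$\tilde r^{\,\kappa}\le r\,(\varepsilon_n^p/\ell)^{(\kappa-1)/(2p)}.$$
By (2.2), the sum of $\tilde r_I^{\,\kappa}$ over active intervals is at most $C$. Sweep $n$ thus costs at most $C\mathcal E\varepsilon_n^{-\kappa}$, and the total cost is at most $CT(\delta)$.

Let $\Phi$ be the value of $\|F^\dagger-F\|_p^p$ before sweep $n$, and let $D=\max\{1,\Phi/\varepsilon_n^p\}^{1/(2p)}$. If $r^p\ell\le\Phi$, then $\tilde r\ge r/D$. So (3.1) holds with threshold $\varepsilon_n^p$ and $t_*(r)=\varphi(r/(D\varepsilon_n))$, and the corresponding $R$ is at most $D(\varepsilon_n/\varepsilon)R_\varepsilon$. By Proposition 3.1 and Young's inequality, the conditional expectation of $\|F^\dagger-F\|_p^p$ after the sweep is at most
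$$\tfrac34\Phi+C\varepsilon_n^p\max\{1,\Phi/\varepsilon_n^p\}^{1/2}\le\tfrac45\Phi+C\varepsilon_n^p.$$
Since $\frac45\cdot\frac87<1$, induction gives $\mathbb E\|F^\dagger-F^{(n)}\|_p^p\le C\varepsilon_n^p$. ∎

**Theorem 4.7 (One variable).** *Let $d=1$.*

1. *If $T$ is light, the optimal cost is of order $\Gamma(T,\varepsilon)/\varepsilon$.*
2. *If $T$ is $\alpha$-heavy, it is of order $T(\varepsilon^p)$, with constants depending also on $\alpha$.*
3. *If $T(u)=u^{-1/p}$, it is of order $\Lambda(T,\varepsilon)\,\varepsilon^{-1}\log(2/\varepsilon)$. Thus no algorithm removes the logarithm from Theorem 4.3, even if it knows $T$.*

**Proof.** Part 1 combines Propositions 4.4 and 4.5. Part 2 combines Propositions 4.6 and 4.1, since $\Lambda\ge\varepsilon T(\delta)$. The profile in part 3 is light, with $\Gamma=(K+1)^{1+1/p}$ and $\Lambda=(1+\log(1/\delta))^{1/p}$. ∎

**Remark 4.8.** The logarithm is caused by the lack of a stopping criterion. Take $d=p=1$, and suppose that a run halts, and stops being charged, once it is within $\varepsilon$ of the truth. Start one run, capped at $T(\varepsilon)$, at a uniform point of each of $n=\lceil1/\varepsilon\rceil$ equal cells. The expected cost is at most $n\Lambda$. The first cell and the cells that follow an unsuccessful run contribute at most $1/n+\varepsilon$ to the error. By telescoping, the others contribute at most $2/n+\varepsilon$. With a stopping criterion, an expected cost of order $\Lambda/\varepsilon$ is therefore enough.

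## 5 Test cases

Power tails arise in very simple instances of (1.1). Let $g$ be a smooth function on $[0,1]^k$ whose minimum value $x_0\in(0,1)$ is attained at a single, non-degenerate interior point. Let $\mathcal A$ consist of the pairs $(g,\mu)$ with $\mu$ an arbitrary probability measure, so that $F^\dagger(x)=\mathbb 1\{x\ge x_0\}$. Let the solver try one uniformly placed Dirac mass per unit time.

At $x>x_0$, a trial succeeds with probability of order $(x-x_0)^{k/2}$. Integration over $x$ shows that $\mathbb P[\tau_0>q]$ is of order $q^{-2/k}$, with constants depending on $g$. The solver does not converge uniformly, and the hard points lie next to the discontinuity, whose location is unknown.

The table gives the optimal cost for $p=1$ and $T(u)=u^{-1/\alpha}$, with constants depending also on $\alpha$. It follows from Theorems 4.3 and 4.7 and Proposition 4.2.

| Tail index | $d=1$ | $d\ge2$ | Lower bound for fixed-quality or non-adaptive methods |
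|---|---|---|---|
| $\alpha>1$ | $\varepsilon^{-1}$ | $\varepsilon^{-d}$ | $\varepsilon^{-d-1/\alpha}$ |
| $\alpha=1$ | $\varepsilon^{-1}\log^2(2/\varepsilon)$ | $\varepsilon^{-d}\log(2/\varepsilon)$ | $\varepsilon^{-d-1}$ |
| $\alpha<1$ | $\varepsilon^{-1/\alpha}$ | $\varepsilon^{1-d-1/\alpha}$ | $\varepsilon^{-d-1/\alpha}$ |

For $\alpha>1$ the cost has the same order as with exact evaluations of unit cost. For $d=1$ and $\alpha<1$, the entire curve costs a constant multiple of one run of length $T(\varepsilon)$.

## 6 Application to optimal uncertainty quantification

In the framework of Owhadi et al. (2013), an optimal bound depends on the failure threshold and on the tolerances in the constraints:
$$F^\dagger(x_1,\dots,x_d)=\sup\big\{\mathbb P_\mu[g(\Xi)\le x_1] : (g,\mu)\in\mathcal A,\ \mathbb E_\mu[\psi_j(\Xi)]\le x_j\text{ for }2\le j\le d\big\}.$$
With $\sup\emptyset=0$, this function is $[0,1]$-valued and increasing in every argument, and any box of parameters can be rescaled to $\Omega$.

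Consider an optimiser that searches over finitely supported measures, evaluates the objective and constraints exactly, and reports the best feasible value found so far, or $0$ if there is none. It satisfies Assumption 2.1. By Theorem 4.3, the whole dependence of the bound on $x$ can be computed to $L^1$ error $C\varepsilon$ for the cost of $C\varepsilon^{-d}L_d(\varepsilon)$ solves of *average* difficulty. No convexity, duality gap or convergence test is needed.

## 7 Concluding remarks

For monotone functions of two or more variables, hiding the solving times changes the minimax cost by at most a constant factor. In one variable it changes the cost by at most a logarithm, and this can occur.

These results have limitations. The reconstruction is always a valid lower bound on $F^\dagger$, but without a known profile the user cannot tell when the target error has been reached. Only solver effort is counted, and the constants have not been optimised. The lower bounds treat the solver as a black box, so they do not cover methods that reuse feasible points between runs.

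Two questions remain open for $d=1$. For profiles that are neither light nor heavy, we have determined the optimal cost only within a factor $\log(2/\varepsilon)$. Moreover, Propositions 4.4 and 4.6 use the profile, and we do not know whether one algorithm attains their bounds for all such profiles at once.
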